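\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\given{{\hskip1pt|\hskip1pt}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\D{\mathcal{D}}
\def\one{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The price of choosing among arbitrary estimators computed from the same sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $M$ arbitrary estimators of an $n$-dimensional Gaussian mean has to be chosen by means of the data from which they were computed.
For estimators with risks of order at most $n$ we show that the optimal excess risk is $\min\{n,\,n^{3/4}\sqrt{\log M}\}$, up to a factor $\log n$.
For fixed vectors and for the usual affine estimators it is at most of order $\sqrt{n\log M}+\log M$.
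The lower bound holds for every selection rule and is obtained by sharing a secret among Gaussian channel codes.
\end{abstract}

\section{Introduction}
Learning usually ends with a choice.
Several procedures, or one procedure with several settings, are run on a sample, and the same sample is used to decide whose output is kept.
We study this step in regression with fixed design.
A vector $X=\theta+\xi$ is observed, where $\theta\in\R^n$ is unknown and $\xi$ is a standard Gaussian vector, and one of the estimates $\delta_1(X),\dots,\delta_M(X)$ has to be returned.
The price of the choice is the amount by which the resulting mean squared error exceeds that of the best estimator.

\begin{example}\label{exFixed}
Let $\delta_1,\dots,\delta_M$ be fixed vectors in a ball of radius $\rho$, as they are when they have been computed from another sample.
Let $\delta_{\hat\jmath}$ be the one nearest to $X$.
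Then $\|\delta_{\hat\jmath}-\theta\|^2-\|\delta_j-\theta\|^2\le2\langle\xi,\delta_{\hat\jmath}-\delta_j\rangle$ for every $j$, so the price is at most $2\rho\sqrt{2\log M}$.
For $\rho$ of order $\sqrt n$ this is of order $\sqrt{n\log M}$.

Affine dependence on $X$ changes little.
By a result of Bellec \cite[Proposition 3.1]{bellec}, selection with Mallows' criterion costs $O(\sqrt{n\log M}+\log M)$ when the risks are $O(n)$ and the matrices have bounded operator norms.
Section 3 of that paper also recalls that the order $\sqrt n$ cannot be avoided for $M=2$.
\end{example}

\begin{example}\label{exJump}
Let $\delta(x)=x$ if $\|x\|^2>n+n^{3/5}$, and $\delta(x)=0$ otherwise.
This estimator is discontinuous, as are best subset selection and regression trees, so Stein's unbiased risk estimate \cite{stein} does not apply to it.
One may instead add artificial noise to $X$, which gives an unbiased estimate of the risk at a higher noise level \cite{oliveira}.
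But at $\theta=0$ the risk of $\delta$ tends to zero as $n$ grows, whereas it is asymptotic to $n$ when the noise variance is $1+2n^{-2/5}$.
So the risk of a general estimator may be quite unlike its risk at a nearby noise level.
\end{example}

The examples raise the question of what dependence on the data costs when nothing is assumed about its form.
Bellec \cite[Section 1]{bellec} asked whether this dependence has an extra price and answered for affine estimators, which are also the subject of the recent work of Peng \cite{peng}.
Bellec and Zhang \cite{bellecZhang} pointed to the lack of guarantees for tuning general nonlinear estimators and obtained guarantees under a Lipschitz condition.
Baraud, Giraud and Huet \cite{baraud} select among arbitrary estimators, but their bound has a leading constant greater than one and includes the error of approximating the estimators by given linear spaces.
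As far as we know, the optimal price of selection among arbitrary estimators has not been determined, even for $M=2$.

We determine it, for all $M$, up to a factor $\log n$ (Theorem \ref{thMain}).
If the estimates always lie in a ball of radius $\rho$, whose centre may depend on the data, the price is
$$\rho\,\min\big\{\sqrt n,\;n^{1/4}\sqrt{\log M}\big\}.$$
So the rate of Example \ref{exFixed} is multiplied by $n^{1/4}$ until it reaches the trivial value $\rho\sqrt n$.
In particular, there are two estimators with risks at most $2n$ such that every rule for choosing between them loses $c\,n^{3/4}/\log n$ at some $\theta$.
This covers cross-validation, the bootstrap and all penalized criteria.

We first show that the price is exactly $2\rho$ times the largest mean distance by which a label with $M$ values can move a posterior mean.
An upper bound on this distance comes from integration by parts.
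Most of the work is the construction of a prior that attains it.

\section{Basic definitions}
Logarithms are natural, $M\ge2$, and $c,c_0,c_1,\dots,C_1,n_0$ are positive absolute constants.
The value of $c$ may change from one occurrence to another.

\begin{definition}
An estimator is a Borel map $\delta:\R^n\to\R^n$.
Its risk is $R(\delta,\theta)=\E\|\delta(\theta+\xi)-\theta\|^2$.
For a family $\D=(\delta_1,\dots,\delta_M)$ of estimators, $\Theta$ is the set of those $\theta\in\R^n$ at which all $M$ risks are finite.
\end{definition}
We consider only families for which $\Theta$ is not empty.

\begin{definition}
A selection strategy is a non-negative Borel function $q(j\given x)$ with $\sum_{j=1}^Mq(j\given x)=1$ for all $x\in\R^n$.
Its risk is
$$R(q,\theta)=\E\sum_{j=1}^Mq(j\given\theta+\xi)\,\|\delta_j(\theta+\xi)-\theta\|^2 .$$
\end{definition}
Here $q(j\given x)$ is the probability of returning $\delta_j(x)$ when $x$ is observed.
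A strategy may use complete knowledge of the maps $\delta_j$.

\begin{definition}
The price of selection from $\D$ is
$$\Pi(\D)=\inf_q\,\sup_{\theta\in\Theta}\big[R(q,\theta)-\min_jR(\delta_j,\theta)\big].$$
\end{definition}
Already for two fixed vectors the price grows without bound with their distance.
So a scale has to be fixed, and we do this in two ways.

\begin{definition}
A family has radius at most $\rho$ if there is an estimator $\delta_0$ with $\|\delta_j(x)-\delta_0(x)\|\le\rho$ for all $j$ and $x$.
A family is called moderate if $R(\delta_j,\theta)\le2n$ for all $j$ and all $\theta\in\R^n$.
\end{definition}
The number $2n$ is twice the risk of the estimator $\delta(x)=x$.

\begin{definition}
A labelled prior is a random pair $(\theta,J)$, independent of $\xi$, that takes finitely many values in $\R^n\times\{1,\dots,M\}$.
With $X=\theta+\xi$ put
$$m(X)=\E[\theta\given X],\qquad m_J(X)=\E[\theta\given X,J].$$
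The supremum of $\E\|m_J(X)-m(X)\|$ over all labelled priors is denoted by $\Gamma(n,M)$.
\end{definition}
We usually omit the argument $X$, and we put $m_j=m$ for labels of zero probability.
The rates will be expressed through the quantity
$$\Delta=\Delta(n,M)=\min\{n,\ \sqrt n\,\log M\}.$$

\section{Selection strategies and labelled priors.}
The largest deviation of a risk from a given benchmark can be computed through Bayesian strategies.
The argument goes back to Wald \cite{wald}.
For finite models and the benchmark of minimal risk it is carried out by Schlesinger and Vodolazskiy \cite[Theorem 7]{schlesinger}, who also point out that other benchmarks can be used.
We need the following version.

\begin{theorem}\label{thDual}
For every family $\D$ and every function $\alpha:\Theta\to\R$,
$$\min_q\sup_{\theta\in\Theta}\big[R(q,\theta)-\alpha(\theta)\big]
=\sup_\tau\min_q\sum_\theta\tau(\theta)\big[R(q,\theta)-\alpha(\theta)\big],$$
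where $\tau$ ranges over the finitely supported distributions on $\Theta$.
\end{theorem}
\begin{proof}
Denote the right side by $v$.
For every $q$ the supremum on the left is at least $v$, so it remains to find a strategy that attains $v$ when $v$ is finite.

Up to null sets the strategies form a convex weak-$*$ compact subset of $L^\infty(\R^n)^M$.
For $\theta\in\Theta$ the risk $R(q,\theta)$ is the integral of $q$ against an integrable function, so it is linear and weak-$*$ continuous in $q$.
For a finite set $\Theta_0\subset\Theta$ the vectors $(R(q,\theta)-\alpha(\theta))_{\theta\in\Theta_0}$ therefore form a compact convex set.
By the minimax theorem one of them has all coordinates at most $v$.
Thus the closed sets $\{q:R(q,\theta)-\alpha(\theta)\le v\}$, $\theta\in\Theta$, have the finite intersection property, and by compactness they have a common point.
\end{proof}

For a labelled prior with $\theta\in\Theta$ consider the number
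$$G=\min_q\E R(q,\theta)-\E R(\delta_J,\theta).$$
Since $R(\delta_J,\theta)\ge\min_jR(\delta_j,\theta)$, we always have $G\le\Pi(\D)$.
On the other hand, each $\tau$ in Theorem \ref{thDual} becomes a labelled prior when $J$ is the index of a best estimator at $\theta$.
Consequently,
\begin{equation}\label{eqSup}
\Pi(\D)=\sup G,
\end{equation}
the supremum being taken over the labelled priors with $\theta\in\Theta$.

Conditioning on $X$ and on $(X,J)$ gives, respectively,
\begin{align*}
\E R(q,\theta)&=\E\|m-\theta\|^2+\E\sum_jq(j\given X)\|\delta_j-m\|^2,\\
\E R(\delta_J,\theta)&=\E\|m-\theta\|^2+\E\|\delta_J-m\|^2-2\,\E\langle\delta_J-m,\,m_J-m\rangle .
\end{align*}
So a Bayesian strategy returns the estimate nearest to the posterior mean.
Moreover, $m_J-m$ is orthogonal to every square integrable function $h$ of $X$.
For any such $h$ we obtain
\begin{equation}\label{eqGap}
G=\E\big[\min_j\|\delta_j-m\|^2-\|\delta_J-m\|^2\big]+2\,\E\langle\delta_J-h,\,m_J-m\rangle .
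\end{equation}
The first term is never positive.

\begin{theorem}\label{thExact}
The supremum of $\Pi(\D)$ over the families of $M$ estimators of radius at most $\rho$ equals $2\rho\,\Gamma(n,M)$.
\end{theorem}
\begin{proof}
Equality (\ref{eqGap}) with $h=\delta_0$ gives $G\le2\rho\,\E\|m_J-m\|$, and (\ref{eqSup}) gives the upper bound.

Conversely, take a labelled prior.
Let $u_j(x)$ be the unit vector in the direction of $m_j(x)-m(x)$, or a fixed unit vector where this difference vanishes.
The family $\delta_j=m+\rho u_j$ has radius at most $\rho$.
For it the first term in (\ref{eqGap}) is zero, and with $h=m$ the second is $2\rho\,\E\|m_J-m\|$.
\end{proof}

\section{An upper bound on the influence of a label.}
The identity (\ref{eqParts}) below is a form of the relation between information and estimation error in Gaussian noise \cite{guo}.
We derive it directly.

\begin{theorem}\label{thUpper}
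Every labelled prior satisfies $\E\|m_J-m\|^2\le5\Delta$.
In particular, $\Gamma(n,M)\le\sqrt{5\Delta}$.
\end{theorem}
\begin{proof}
Put $V=\E\|m_J-m\|^2$.
First, $V\le\E\|\theta-m\|^2\le\E\|\theta-X\|^2=n$.

For a label of positive probability let $F_j(x)=-\log\P(J=j\given X=x)$.
Differentiating the Gaussian densities gives $\nabla F_j=m-m_j$, which is bounded.
Since $\E[\xi\given X,J]=(X-m)+(m-m_J)$, we have $V=\E\langle\nabla F_J(X),\xi\rangle$.
Gaussian integration by parts for fixed $(\theta,J)$ turns this into
\begin{equation}\label{eqParts}
V=\E\big[F_J(X)\,(\|\xi\|^2-n)\big].
\end{equation}
Now $F_J\ge0$ and $\E e^{F_J}\le M$.
Hence $\P(F_J>\log M+t)\le e^{-t}$ and $(\E F_J^2)^{1/2}\le\log M+\sqrt2$.
The variance of $\|\xi\|^2$ is $2n$, so
$$V\le\sqrt{2n}\,(\log M+\sqrt2)\le5\sqrt n\log M.\qedhere$$
\end{proof}

The next theorem needs no restriction on the scale of the family.

\begin{theorem}\label{thOracle}
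For every family and every $\varepsilon>0$ there is a selection strategy $q$ such that
$$R(q,\theta)\le(1+\varepsilon)\min_jR(\delta_j,\theta)+5(2+1/\varepsilon)\Delta\quad\text{for all }\theta\in\Theta.$$
\end{theorem}
\begin{proof}
For every labelled prior with $\theta\in\Theta$, equality (\ref{eqGap}) with $h=m$ gives
$$G\le2\,\E\langle\delta_J-m_J,\,m_J-m\rangle+2V\le\varepsilon\,\E\|\delta_J-m_J\|^2+(2+1/\varepsilon)V,$$
where $V=\E\|m_J-m\|^2\le5\Delta$.
Also $\E\|\delta_J-m_J\|^2\le\E R(\delta_J,\theta)$.
Take for $J$ the index of a best estimator and apply Theorem \ref{thDual} with $\alpha(\theta)=(1+\varepsilon)\min_jR(\delta_j,\theta)$.
\end{proof}

\section{Coded blocks and majority trees.}
Theorem \ref{thUpper} bounds a first moment by a second one.
To attain the bound, the label must move the posterior mean by about $\sqrt\Delta$ on a substantial part of the observations, not by a great distance on rare ones.
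Let us explain informally why this is the difficulty.

Suppose $\theta$ is a word of a good code and $J$ is a symbol assigned to the word.
The label helps only when $\|\xi\|^2$ falls into an interval of length about $\log M$, in which decoding succeeds with the label and fails without it.
The posterior mean then moves by $\sqrt n$, but the probability of this is about $\log M/\sqrt n$.
The product does not grow with $n$.

We shall use many shorter codes and distribute the label among them.
This will be done so that, with constant probability, one code is on the verge of being decoded and the label supplies just the symbol that it lacks.
The present section prepares three parts of this construction.

The first part is a code for one block.
It is a wiretap code in the sense of Wyner \cite{wyner} for the channel without a power constraint \cite{poltyrev,ingber}.
Its analysis by threshold decoding and approximation of output distributions \cite{han} is standard, and we give it in the form that we need.

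Let $d$ be a dimension and $Q$ a prime power. Put $\ell=\log Q$ and $\kappa=\ell/3$.
Let $\varphi$ be the standard Gaussian density in $\R^d$, and for a real number $a$ let
$$T(y)=a-\log\varphi(y).$$
\begin{definition}\label{defStates}
A block with noise $\zeta\sim N(0,I_d)$ is called open if $T(\zeta)\le-4\kappa$, closed if $T(\zeta)\ge\kappa$, and undecided otherwise.
An undecided block is called critical if $-2\kappa\le T(\zeta)\le-\kappa$.
The number $a$ is chosen so that open and closed blocks are equally probable.
The probabilities that a block is critical and that it is undecided are denoted by $\beta$ and $\gamma$.
\end{definition}
Such an $a$ exists by continuity.
A code is a finite subset of $\R^d$ divided into $Q$ parts of equal size, which are indexed by the elements of the field $\F_Q$.
The index of the part that contains a word is called the symbol of the word.

\begin{theorem}\label{thBlock}
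Let $\ell\le c_0\sqrt d$ with a sufficiently small $c_0$. Then
\begin{equation}\label{eqBetaGamma}
c_1\ell/\sqrt d\le\beta\le\gamma\le C_1\ell/\sqrt d\le10^{-4},
\end{equation}
and $T(y)\le0$ implies $\|y\|\le2\sqrt d$.
Moreover, there is a code such that, for a uniformly chosen word $z$, for $Y=z+\zeta$ and for $\eta=6Q^{-1/6}$, the following statements hold.
\begin{enumerate}
\item[(a)] A false alarm has probability at most $\eta$. This is the event that some word $z'\ne z$ has $T(Y-z')\le-4\kappa$, or some word $z'\ne z$ with the same symbol as $z$ has $T(Y-z')\le-\kappa$.
\item[(b)] The probability that another word lies within distance $\sqrt d/2$ of $z$ is at most $\eta$.
\item[(c)] For every Borel map $h$, the probability that $h(Y)=z$ and the block is critical is at most $\eta$.
\item[(d)] Let $\mu_s$ be the law of $Y$ given that $z$ has symbol $s$ and the block is closed. There is a law $\mu$ with $Q^{-1}\sum_s\mathrm{TV}(\mu_s,\mu)\le\eta$, where $\mathrm{TV}$ is the total variation distance.
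\end{enumerate}
\end{theorem}
\begin{proof}
A small $c_0$ forces $d$ to be large and $\ell\le\sqrt d$.
We have $T(\zeta)=a+\frac d2\log(2\pi)+W$, where $W=\|\zeta\|^2/2$ has the gamma distribution with mean and variance $d/2$.
The interval $[-4\kappa,\kappa]$ contains the median of $T(\zeta)$, and a median is within one standard deviation of the mean.
So this interval corresponds to values of $W$ within $5\kappa+\sqrt{d/2}\le3\sqrt d$ of $d/2$.
By Stirling's formula the density of $W$ on that range lies between two constant multiples of $d^{-1/2}$.
This gives (\ref{eqBetaGamma}).
Since the interval contains zero, $T(y)\le0$ implies $\|y\|^2\le d+6\sqrt d\le4d$, and also
\begin{equation}\label{eqDensity}
a\le-\tfrac d2\log(2\pi e)+3\sqrt d .
\end{equation}

Take a large $L$ for which $K=e^aL^d$ is an integer.
For each symbol draw $K$ words independently and uniformly from the cube $B=[0,L]^d$.
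Almost surely all the words are distinct.
Put $\epsilon=e^{-\kappa/2}=Q^{-1/6}$.
We bound the expectations of the four quantities over the choice of the code. Below, $o(1)$ refers to $L\to\infty$.

(a) The set $\{T\le-t\}=\{\varphi\ge e^{a+t}\}$ has volume at most $e^{-a-t}$.
So the expected number of words that cause a false alarm is at most
$$L^{-d}\big(QKe^{-a-4\kappa}+Ke^{-a-\kappa}\big)=2\epsilon^2 .$$

(b) A ball of radius $\sqrt d/2$ has volume at most $2^{-d}(2\pi e)^{d/2}$.
By (\ref{eqDensity}) the expected number of other words in it is at most $2^{-d}e^{4\sqrt d}$.
For large $d$ this is at most $e^{-\sqrt d}\le\epsilon$.

(c) In a critical block $\varphi(\zeta)\le e^{a+2\kappa}$.
For each code and each $h$ the probability in question is therefore at most
$$\P(Y\notin B)+\frac1{QK}\sum_{z'}\int_B\one\{h(y)=z'\}\,e^{a+2\kappa}\,dy\le\P(Y\notin B)+\epsilon^2 .$$
The last expression does not depend on $h$, and its expectation is $\epsilon^2+o(1)$.

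(d) Let $\psi$ be the density of $\zeta$ given that the block is closed.
A block is closed with probability at least $1/4$, so $\psi\le4e^{a-\kappa}$.
The density $\mu_s(y)$ is the average of $\psi(y-z')$ over $K$ independent words.
Its expectation $\mu(y)$ is a probability density that does not depend on $s$, and its variance is at most
$$\frac1{KL^d}\int\psi^2\le\frac{4e^{a-\kappa}}{KL^d}=\frac{4\epsilon^2}{L^{2d}} .$$
Hence $\E\int_B|\mu_s-\mu|\le2\epsilon$.
The expected integral outside $B$ is at most $2\mu(\R^d\setminus B)=o(1)$.
So $\E\,\mathrm{TV}(\mu_s,\mu)\le\epsilon+o(1)$.

For large $L$ the sum of the four expectations is at most $6\epsilon$.
Consequently, for some code each of the four quantities is at most $\eta$.
\end{proof}

The second part is a rooted tree whose leaves are independent blocks.
The leaves form level $0$ and the root forms level $t$.
Every node of level $i\ge1$ has the same odd number $r_i$ of children.

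\begin{definition}
An inner node is open if the majority of its children are open, closed if the majority are closed, and undecided otherwise.
It is critical if one child is critical, half of the others are open and the remaining half are closed.
\end{definition}
\begin{definition}
A set $S$ of leaves unlocks a leaf if it contains the leaf.
It unlocks an inner node if it unlocks the majority of its children.
The set is called qualified if it unlocks the root.
\end{definition}

By induction, critical nodes are undecided.
If the root is critical, passing to the critical child at each step leads to a unique leaf $b$.
Denote by $E_b$ the event that the root is critical and this leaf is $b$.
The events $E_b$ are disjoint.

Let $O$ and $Z$ be the sets of open and closed leaves.
A set that contains $O$ unlocks all open nodes, and a set disjoint from $Z$ unlocks no closed node.
Going up the path from $b$ we see that on $E_b$
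\begin{equation}\label{eqPivot}
O\cup\{b\}\text{ is qualified, and the complement of }Z\cup\{b\}\text{ is not.}
\end{equation}

Recursive majorities whose arities vary between levels were used by Mossel and O'Donnell \cite{mossel} to obtain monotone functions of nearly maximal noise sensitivity.
The next theorem uses the same device.

\begin{theorem}\label{thTree}
If $0<\beta\le\gamma\le10^{-4}$, there is a tree with $N\le\gamma^{-2}\log^2(1/\gamma)$ leaves whose root is critical with probability at least $10^{-5}\beta/\gamma$.
\end{theorem}
\begin{proof}
For $r=2k+1$ put $I(r)=r\binom{2k}k4^{-k}$.
Wallis' inequalities give $\sqrt{2r/\pi}\le I(r)\le\sqrt r$.

Let $\beta_i$ and $\gamma_i$ be the probabilities that a node of level $i$ is critical and undecided.
By symmetry, open and closed nodes are equally probable at every level.
Let $f_r(p)$ be the probability that the majority of $r$ independent events of probability $p$ occur.
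Then $f_r'(p)=r\binom{2k}k(p(1-p))^k\le I(r)$, and
\begin{align*}
\gamma_i&=f_{r_i}\Big(\frac{1+\gamma_{i-1}}2\Big)-f_{r_i}\Big(\frac{1-\gamma_{i-1}}2\Big)\le I(r_i)\,\gamma_{i-1},\\
\beta_i&=I(r_i)\,(1-\gamma_{i-1})^{r_i-1}\beta_{i-1}.
\end{align*}

Put $w_0=\gamma$.
As long as $w_{i-1}\le10^{-4}$, let $r_i$ be the largest odd integer not exceeding $w_{i-1}^{-1/2}$, and put $w_i=I(r_i)w_{i-1}$.
Since $r_i\ge99$, we have $w_i\ge4w_{i-1}$.
So the process stops at a level $t\ge1$ with $10^{-4}<w_t\le w_{t-1}^{3/4}\le1$.
Furthermore, $\gamma_i\le w_i$ and
$$\sum_{i=1}^tr_iw_{i-1}\le\sum_{i=1}^t\sqrt{w_{i-1}}\le2\sqrt{w_{t-1}}\le0.02 .$$
Consequently,
$$\beta_t=\frac\beta\gamma\,w_t\prod_{i=1}^t(1-\gamma_{i-1})^{r_i-1}\ge0.98\,\frac\beta\gamma\,w_t\ge10^{-5}\frac\beta\gamma .$$

It remains to count the leaves.
From $r_i\ge0.98\,w_{i-1}^{-1/2}$ we get $w_i\ge e^{-1/4}w_{i-1}^{3/4}$.
So the numbers $\log(1/w_i)-1$ shrink at each step by a factor of at least $4/3$.
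At $i=t-1$ this number still exceeds $8$, and therefore $(4/3)^t\le\log(1/\gamma)$.
Since $\pi/2\le(4/3)^2$,
$$N=\prod_{i=1}^tr_i\le\Big(\frac\pi2\Big)^t\prod_{i=1}^tI(r_i)^2=\Big(\frac\pi2\Big)^t\frac{w_t^2}{\gamma^2}\le\frac{\log^2(1/\gamma)}{\gamma^2}.\qedhere$$
\end{proof}

The third part is Shamir's secret sharing \cite{shamir}, composed along the tree as in \cite{benaloh}.
Assume $Q>N$, and assign to the root a uniformly distributed value $J\in\F_Q$.
A node with $2k+1$ children draws, with fresh randomness, a uniform polynomial of degree at most $k$ whose value at zero is the value of the node.
Its children receive the values of this polynomial at $2k+1$ fixed distinct non-zero points.
Let $\sigma_b$ be the value received by the leaf $b$, and let $\sigma_S=(\sigma_b)_{b\in S}$.
Each $\sigma_b$ is uniform on $\F_Q$.

\begin{theorem}\label{thShare}
Let $S$ be not qualified and let $S\cup\{b\}$ be qualified.
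Then $\sigma_b$ is independent of $\sigma_S$ and is a function of $(J,\sigma_S)$.
\end{theorem}
\begin{proof}
By interpolation, the values at a set of leaves determine the value of every node that the set unlocks.
If the set does not unlock a node, then the law of its values below that node does not depend on the value of the node.
This follows by induction on the level.
Indeed, at most $k$ children are unlocked, and their values are independent and uniform whatever the value of the node is.
Below each of the other children the law does not depend on the value of the child, and different children use independent randomness.

So, given $\sigma_S$, the value $J$ is uniform on $\F_Q$ and is a function of $\sigma_b\in\F_Q$.
This function must be a bijection, which proves both statements.
\end{proof}

\section{A lower bound on the influence of a label.}
\begin{theorem}\label{thPrior}
Let $n\ge n_0$ and let $Q$ be a prime power with
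$$30\log n\le\log Q\le c_2\sqrt n/\log n .$$
Then $\Gamma(n,Q)\ge c\,n^{1/4}\sqrt{\log Q/\log n}$.
\end{theorem}
\begin{proof}
Put $\ell=\log Q$ and $d=\lfloor c_1\ell\sqrt n/\log n\rfloor$.
Then $\ell^2/d\le2c_2/c_1$, so Theorem \ref{thBlock} applies if $c_2$ is small.
Take its code and the tree of Theorem \ref{thTree}.
For large $n$ we have $1/\gamma\le n$, and (\ref{eqBetaGamma}) gives
$$Nd\le\frac{d^2\log^2n}{c_1^2\ell^2}\le n,\qquad\sum_b\P(E_b)\ge c_3:=\frac{10^{-5}c_1}{C_1}.$$
In particular $N\le n<Q$. Also $\eta\le6n^{-5}$.

Share a uniform label $J\in\F_Q$ among the leaves.
Independently for each leaf $b$, choose a word $\theta^b$ uniformly among those with symbol $\sigma_b$.
Let $\theta$ consist of these $N$ words followed by $n-Nd$ zeros.
The observations in the last coordinates are independent of everything else and do not affect $m$ or $m_J$, so we disregard them.
A superscript $b$ denotes the part of a vector that belongs to block $b$.
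The state of this block is determined by $\xi^b$.
Each $\theta^b$ is uniform on the code.
The theorem will follow from two propositions, which hold for every leaf $b$.

\medskip\noindent
Proposition 1. $\P\big(E_b,\ \|m_J^b-\theta^b\|>\sqrt d/8\big)\le25\sqrt{N\eta}$.

\smallskip\noindent
Proposition 2. $\P\big(E_b,\ \|m^b-\theta^b\|<\sqrt d/4\big)\le(N+2)\eta$.

\medskip\noindent
Proof of Proposition 1.
We describe a decoder that sees $(X,J)$ and may refuse to answer.
It finds the set $S$ of the blocks $k$ in which exactly one word $z$ has $T(X^k-z)\le-4\kappa$, and reads the symbols of these words.
If $S$ is not qualified and $S\cup\{b\}$ is, it computes a symbol for block $b$ from $J$ and the symbols read, using the function of Theorem \ref{thShare} (extended arbitrarily to impossible arguments).
If exactly one word $z$ with this symbol has $T(X^b-z)\le-\kappa$, the decoder returns that word.
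In all other cases it refuses.
Let $H$ be the event that it answers, and let $\hat z$ be the answer.
On $H$ we have $\|X^b-\hat z\|\le2\sqrt d$.

Let $A$ be the event that a false alarm occurs in some block, so that $\P(A)\le N\eta$.
Outside $A$ we have $S=O$, the symbols read are correct, and any answer equals $\theta^b$.
On $E_b\setminus A$ the decoder does answer, by (\ref{eqPivot}) and because block $b$ is critical.
Since $H$ and $\hat z$ are determined by $(X,J)$, the inequalities of Jensen and Cauchy--Schwarz give
$$\E\,\one_H\|m_J^b-\hat z\|\le\E\,\one_H\|\theta^b-\hat z\|\le\E\,\one_A\big(\|\xi^b\|+2\sqrt d\big)\le3\sqrt{dN\eta}.$$
By Markov's inequality the probability in Proposition 1 is at most $N\eta+24\sqrt{N\eta}$, and $N\eta\le1$.

\medskip\noindent
Proof of Proposition 2.
Let $h(X)$ be the word nearest to $m^b(X)$, ties being broken in a fixed way.
If $\|m^b-\theta^b\|<\sqrt d/4$ and no other word is within $\sqrt d/2$ of $\theta^b$, then $h(X)=\theta^b$.
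By statement (b) of Theorem \ref{thBlock} it suffices to show that
\begin{equation}\label{eqGuess}
\P\big(E_b,\ h(X)=\theta^b\big)\le(N+1)\eta .
\end{equation}
Condition on the set $Z'=Z\setminus\{b\}$, which is independent of $(J,\theta,\xi^b)$.
Let $S$ be the complement of $Z'\cup\{b\}$.
By (\ref{eqPivot}), the event $E_b$ is possible only if $S$ is not qualified and $S\cup\{b\}$ is qualified, so we assume this.

Given also all the symbols, the blocks are independent, and $X^k$ has law $\mu_{\sigma_k}$ for $k\in Z'$.
Replace these $X^k$ by vectors with law $\mu$ that are independent of each other and of everything else.
Each $\sigma_k$ is uniform, so by statement (d) the joint law of $(\theta^b,\xi^b,X)$ changes by at most $N\eta$ in total variation.

After the replacement, the observations outside block $b$ are produced from $\sigma_S$ and independent randomness.
By Theorem \ref{thShare} they are independent of $(\theta^b,\xi^b)$.
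We may therefore fix them and regard $h$ as a function of $X^b$ alone.
By statement (c), the probability that block $b$ is critical and $h=\theta^b$ is at most $\eta$.
Since block $b$ is critical on $E_b$, this proves (\ref{eqGuess}).

\medskip
On $E_b$, outside the events of the two propositions, $\|m_J-m\|\ge\|m_J^b-m^b\|\ge\sqrt d/8$.
The events $E_b$ are disjoint, so
$$\E\|m_J-m\|\ge\frac{\sqrt d}8\Big[c_3-25N\sqrt{N\eta}-N(N+2)\eta\Big].$$
The subtracted terms are $O(1/n)$, because $N\le n$ and $\eta\le6n^{-5}$.
For large $n$ the right side is at least $c_3\sqrt d/16$.
\end{proof}

Theorem \ref{thPrior} uses a label of at least logarithmic length.
A bound for shorter labels, down to a single bit, is obtained by revealing a long label in pieces.

\begin{theorem}\label{thLower}
For all $n\ge n_0$ and all $M\ge2$ we have $\Gamma(n,M)\ge c\sqrt\Delta/\log n$.
\end{theorem}
\begin{proof}
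The function $\Gamma(n,M)$ does not decrease in $M$. It also satisfies
\begin{equation}\label{eqSubadd}
\Gamma(n,M_1M_2)\le\Gamma(n,M_1)+\Gamma(n,M_2).
\end{equation}
Indeed, write $J=(J_1,J_2)$ and use $\|m_J-m\|\le\|m_{J_1}-m\|+\|m_J-m_{J_1}\|$.
The first term has mean at most $\Gamma(n,M_1)$.
Given $J_1$, the pair $(\theta,J_2)$ is again a labelled prior, so the second term has mean at most $\Gamma(n,M_2)$.

Put $M_-=2n^{30}$ and $M_+=\lfloor\exp(c_2\sqrt n/\log n)\rfloor$. For large $n$ we have $M_-\le M_+$.
If $M_-\le M\le M_+$, apply Theorem \ref{thPrior} to the largest power of two not exceeding $M$. This gives
$$\Gamma(n,M)\ge c\,n^{1/4}\sqrt{\log M/\log n}.$$
If $M>M_+$, it follows that $\Gamma(n,M)\ge\Gamma(n,M_+)\ge c\sqrt n/\log n$.
If $M<M_-$, put $k=\lceil\log M_-/\log M\rceil$. Then (\ref{eqSubadd}) gives
$$\Gamma(n,M)\ge\frac{\Gamma(n,M_-)}k\ge\frac{c\,n^{1/4}\log M}{\log n}.$$
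In each case the bound is at least a constant multiple of $\sqrt\Delta/\log n$.
\end{proof}

\section{The price of selection.}
\begin{theorem}\label{thMain}
Let $n\ge n_0$, $M\ge2$, $\rho>0$ and $\Delta=\min\{n,\sqrt n\log M\}$.
For families of $M$ estimators,
\begin{equation}\label{eqRadius}
\frac{c\,\rho\sqrt\Delta}{\log n}\le\sup_{\D\text{ of radius at most }\rho}\Pi(\D)\le5\rho\sqrt\Delta
\end{equation}
and
\begin{equation}\label{eqModerate}
\frac{c\sqrt{n\Delta}}{\log n}\le\sup_{\D\text{ moderate}}\Pi(\D)\le11\sqrt{n\Delta}.
\end{equation}
\end{theorem}
\begin{proof}
Inequalities (\ref{eqRadius}) follow from Theorems \ref{thExact}, \ref{thUpper} and \ref{thLower}.

For a moderate family and any labelled prior, $(\E\|\delta_J-X\|^2)^{1/2}\le(\sqrt2+1)\sqrt n$.
Equality (\ref{eqGap}) with $h=X$ and Theorem \ref{thUpper} give $G\le2(\sqrt2+1)\sqrt{5n\Delta}\le11\sqrt{n\Delta}$.
By (\ref{eqSup}) this proves the upper bound in (\ref{eqModerate}).

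For the lower bound we modify the family from the proof of Theorem \ref{thExact} so that its risks are bounded on the whole space.
Put $k=\lfloor n/15\rfloor$ and $s=\sqrt k$, and split vectors as $x=(x',x'')$ with $x'\in\R^k$.
Take a labelled prior $(\theta',J)$ in $\R^k$ with its functions $m$, $m_j$ and unit vectors $u_j$.
Let $\tilde m(x')$ be the point nearest to $m(x')$ in the ball of radius $2s$ around $x'$, and put
$$\delta_j(x)=\big(\tilde m(x')+s\,u_j(x'),\ x''\big).$$
The first part of $\delta_j(x)$ is within $3s$ of $x'$.
Hence $R(\delta_j,\theta)\le16k+(n-k)\le2n$ for all $\theta$, and the family is moderate.

Let $e=\tilde m-m$, so that $\|e\|=(\|X'-m\|-2s)_+$.
Since $X'-m=\E[\xi'\given X']$ and $(y-2s)_+\le(y-s)^2/(4s)$, Jensen's inequality gives
$$\E\|e\|\le\frac{\E(\|\xi'\|-s)^2}{4s}\le\frac{\E(\|\xi'\|^2-s^2)^2}{4s^3}=\frac1{2s}.$$
Apply (\ref{eqGap}) to the prior $\theta=(\theta',0)$ with $h=(\tilde m,X'')$.
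The squared distance from $\delta_j$ to the posterior mean depends on $j$ only through the term $2s\langle e,u_j\rangle$.
So the first term in (\ref{eqGap}) is at least $-4s\,\E\|e\|\ge-2$.
The second term equals $2s\,\E\|m_J-m\|$.
Taking the supremum over the labelled priors we obtain
$$\sup_{\D\text{ moderate}}\Pi(\D)\ge2\sqrt k\;\Gamma(k,M)-2 .$$
For large $n$ we have $k\ge n/30$ and $\Delta(k,M)\ge\Delta(n,M)/30$.
Theorem \ref{thLower} in dimension $k$ completes the proof, after $n_0$ is enlarged.
\end{proof}

If the noise has known variance $\sigma^2$, rescaling multiplies the bounds (\ref{eqRadius}) by $\sigma$.
For families with risks at most $2n\sigma^2$ it multiplies the bounds (\ref{eqModerate}) by $\sigma^2$.
The lower bounds also hold for the smaller benchmark $\E\min_j\|\delta_j(X)-\theta\|^2$ used in \cite{bellec}.
The upper bounds concern the smallest risk only.

\section{Conclusion}
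Choosing among estimators on the sample that produced them is polynomially more expensive than choosing among fixed or affine ones.
For a bounded number of estimators with risks $O(n)$, the excess risk per coordinate is $n^{-1/2}$ in the classical cases and $n^{-1/4}$, up to a logarithm, in general.
The rate is attained by strategies that minimize the largest deviation from the best risk.
It cannot be improved by any risk estimate, resampling scheme or penalty, so better guarantees must use some property of the estimators themselves.

Three matters remain outside these results.
The two bounds differ by a factor $\log n$, and we do not know which of them is closer to the truth.
The strategy given by Theorem \ref{thDual} is not shown to be efficiently computable.
Finally, the estimators in the lower bound were designed for the purpose, and the price for particular discontinuous procedures may be smaller.

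\end{document}
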